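\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\CN}{\mathbb C}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Counting regions of $D$-decomposition: several complex parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We count the regions of $D$-decomposition for polynomials of degree $t\ge2$ whose coefficients are holomorphic polynomials of degree at most $d$ in $n$ complex parameters. Vasil'ev's estimate, which replaces a complex parameter by two real ones, has order $(td)^{2n}$. We prove that the maximal number of regions has order $(td)^{2m}$, where $m=\min(n,t-1)$ and the constants depend only on $m$. For $t\times t$ matrices the order is $(t^2d)^{2m}$. For fixed $t$ the order $d^{2m}$ is attained by stability regions alone. We also construct affine families with at least $\lfloor t/8n\rfloor^{\lfloor 3n/2\rfloor}$ stability regions. For polynomials with one parameter, the maximal number of regions is asymptotic to $t^2d^2$ as $t\to\infty$.
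\end{abstract}
\maketitle

\section{Introduction}
A linear system $\dot x=Ax$ is stable when all roots of its characteristic polynomial have negative real part. We study systems that depend on complex parameters, such as complex gains or uncertainties. The imaginary unit is denoted by $j$.

For positive integers $t,d,n$, a \emph{family of type $(t,d,n)$} is a polynomial
$$
P(s,k)=a_t(k)s^t+\dots+a_0(k),\qquad a_l\in\CN[k_1,\dots,k_n],\quad \deg a_l\le d,\quad a_t\not\equiv0 .
$$
The conjugates $\bar k_i$ do not occur in it. The family is \emph{monic} if $a_t=1$ and \emph{affine} if $d=1$. Let $\Omega$ be the set of $k\in\CN^n$ such that $a_t(k)\ne0$ and $P(\cdot,k)$ has no root on the imaginary axis. The connected components of $\Omega$ are the \emph{regions} of $D$-decomposition, or root invariant regions. A region on which $P$ is stable is a \emph{stability region}.

Denote by $N(t,d,n)$ and $S(t,d,n)$ the maximal numbers of regions and of stability regions. Both are nondecreasing in each argument. They are the same in discrete time, because a linear fractional change of $s$ preserves the type and removing a complex hypersurface does not disconnect a region.

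The method of $D$-decomposition is due to Neimark \cite{Nei}; see \cite{GPT} for a survey. Gryazina and Polyak \cite{Gry,GP} counted regions for affine families with one or two parameters and proved, in particular, that $N(t,1,1)\le(t-1)^2+2$. Families with real parameters and many stability regions were constructed in \cite{DCH,FL,BMM}.

Vasil'ev \cite{Vas} treated arbitrary polynomial dependence, splitting each complex parameter into two real ones. Under a coprimality assumption, he bounds the number of regions of a family of type $(t,d,n)$ by $6(4td+4d)^{2n}$. For $n=1$ he gets $(q^2+q+2)/2$ with $q=2td+2d$, and for $t\times t$ matrices he gets $6(4t^2d)^{2n}$.

We determine how far the order of these estimates can be improved for complex parameters. Let $t\ge2$ and put
$$m=\min(n,t-1).$$
Our main result is
\begin{equation}\label{main}
\Bigl(1-\frac mt\Bigr)^m\Bigl(\frac{td}{40m}\Bigr)^{2m}\le N(t,d,n)\le\Bigl(\frac{87\,td}{m}\Bigr)^{2m}.
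\end{equation}
Since $1-m/t\ge1/(m+1)$, the two sides agree up to a factor bounded in terms of $m$. For $n\le t/2$ they agree up to the $n$-th power of an absolute constant.

So each of the first $t-1$ complex parameters counts as two real ones, and further parameters do not raise the order. Real parameters show no such saturation. Indeed, if $T$ has degree $\lfloor d/2\rfloor\geq1$ and simple real roots, then $s+\delta-\sum_{i=1}^nT(x_i)^2$ has $\lfloor d/2\rfloor^n$ stability regions in $\R^n$ for small $\delta>0$.

For stability regions we prove
\begin{equation}\label{stab}
S(t,d,n)\ge\Bigl(\frac{(t-m)d^2}{384\,m}\Bigr)^m\quad(d\ge2),\qquad
S(t,1,n)\ge\Bigl\lfloor\frac t{8n}\Bigr\rfloor^{\lfloor3n/2\rfloor}.
\end{equation}
Hence for fixed $t$ the number $S(t,d,n)$ has exact order $d^{2m}$. In particular, $t-1$ parameters can give order $d^{2t-2}$ stability regions. In contrast, a family that can assign a generic set of roots has at most $d^t$ of them. The second bound shows that two complex gains entering affinely can give a cubic number of stability regions. The exact exponent of $t$ for stability regions is not determined here.

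Section 2 contains the upper bound in \eqref{main} and an asymptotically exact estimate for one parameter. Section 3 contains the constructions for \eqref{main} and \eqref{stab} and the case of matrices.

\section{Estimates for the number of root invariant regions}
Consider the map $\Phi=(a_0/a_t,\dots,a_{t-1}/a_t)$ from $\{a_t\ne0\}\subset\CN^n$ to $\CN^t$. Let $r\le\min(n,t)$ be the complex dimension of its image. The following lemma is the source of the saturation.

\begin{lemma}\label{lem:red}
A generic complex affine subspace $L\subset\CN^n$ of dimension $r$ meets every region. If $r=t$, then there are at most $(t+1)d^t$ regions and at most $d^t$ stability regions.
\end{lemma}
\begin{proof}
The set $\Omega$ is semialgebraic, so there are finitely many regions. In each region $U$ choose a point, and let $Z_U$ be an irreducible component of the fibre of $\Phi$ through this point. Then $\dim Z_U\ge n-r$. An irreducible complex variety is connected, and the roots of $P$ are constant on $Z_U$. Hence $Z_U\subset U$. A generic $L$ meets each of the finitely many $Z_U$.

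Let $r=t$. For generic $L$ the map $\Phi|_L$ is dominant. Over the complement of some hypersurface $H\subset\CN^t$ it is a covering. The Bezout theorem for the equations $a_l=w_la_t$ shows that it has at most $d^t$ sheets.

Let $W_\nu\subset\CN^t$ be the set of monic polynomials with $\nu$ roots in the open right half-plane and $t-\nu$ in the open left one. It is open and connected, and therefore so is $W_\nu\setminus H$. The preimage of $W_\nu\setminus H$ in $L$ thus has at most $d^t$ components. Every region with $\nu$ unstable roots meets $L$ in a nonempty open set, and so contains one of these components.
\end{proof}

We use the Kouchnirenko--Bernstein theorem \cite{Ber} in the following form. If $M$ Laurent polynomials in $M$ variables have all their exponents in a convex polytope $\Delta$, then they have at most $M!\operatorname{vol}\Delta$ isolated common zeros in $(\CN^*)^M$.

\begin{theorem}\label{th:up}
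For $t\ge2$ and $m=\min(n,t-1)$ we have $N(t,d,n)\le(87\,td/m)^{2m}$.
\end{theorem}
\begin{proof}
If $r=t$, then $m=t-1$ and $t\le2m$, and the bound $(t+1)d^t$ suffices. Otherwise $r\le m$. Restricting to $L$ and adding unused parameters, we may assume $n=m$. Identify $k$ with $x\in\R^q$, where $q=2m<2t$.

Put $D=2d+2$. Let $V$ be the real vector space of functions $\sum_{|l|\le t}c_l(x)z^l$, where the $c_l$ are polynomials of degree at most $D$ and $c_{-l}=\bar c_l$. The function
$$
Q_0(z,x)=\Bigl|(z-1)^tP\Bigl(\frac{z+1}{z-1},k\Bigr)\Bigr|^2,\qquad |z|=1,
$$
belongs to $V$ and has degree at most $2d$ in $x$. Moreover, $\Omega=\{x:\min_{|z|=1}Q_0>0\}$.

Choose a point in every region. Put $w=(1+|x|^2)^{d+1}$, and take $\varepsilon>0$ such that $\min_zQ_0>3\varepsilon w$ at the chosen points. Take a generic $Q\in V$ so close to $Q_0-2\varepsilon w$ that
$$Q_0-3\varepsilon w\le Q\le Q_0-\varepsilon w\qquad(|z|=1,\ x\in\R^q).$$
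The set $K=\{x:\min_zQ\ge0\}$ is compact, lies in $\Omega$ and meets every region. Hence every region contains a local minimum of the coordinate $x_1$ on $K$.

At such a point, John's multiplier rule \cite{John} gives distinct $z_1,\dots,z_l$ on the unit circle, $l\geq1$, numbers $\mu_1,\dots,\mu_l>0$ and $\mu_0\in\{0,1\}$ such that
\begin{equation}\label{john}
Q(z_i,x)=\partial_zQ(z_i,x)=0\quad(1\le i\le l),\qquad\sum_{i=1}^l\mu_i\nabla_xQ(z_i,x)=\mu_0e_1 .
\end{equation}
Here $\partial_zQ$ vanishes because $z_i$ minimizes $Q(\cdot,x)$ on the circle. Since $2t+1>q$, a generic $Q$ does not vanish identically in $z$ for any $x$. The $z_i$ are multiple roots, so $l\le t$.

Fix $l$, $\mu_0$ and a point $(x,z,\mu)\in\CN^q\times(\CN^*)^{2l}$ with distinct $z_i$. The $q+2l$ equations \eqref{john} are then independent affine conditions on $Q\in V\otimes\CN$. Indeed, the first $2l$ are Hermite interpolation conditions on $Q(\cdot,x)$, and the derivatives $\partial_{x_\nu}Q(\cdot,x)$ can be prescribed independently of it and of each other.

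The point $(x,z,\mu)$ also has $q+2l$ coordinates. Counting dimensions, we see that for generic $Q$ there are finitely many solutions, and none has a zero coordinate $x_\nu$. For $\mu_0=0$ the solution set is invariant under scaling of $\mu$, so it is empty. Thus $\mu_0=1$, and by Carath\'eodory's theorem we may take $l\le q$.

Permuting the indices, each local minimum gives $l!$ isolated critical points of
$$x_1-\sum_{i=1}^l\mu_iQ(z_i,x)$$
in $(\CN^*)^{q+2l}$. They are the common zeros of its derivatives multiplied by the corresponding variables. The exponents $(\alpha,\beta,\gamma)$ of $(x,z,\mu)$ in these equations lie in the polytope
$$
\alpha_\nu\ge0,\quad\sum\alpha_\nu\le D,\quad\gamma_i\ge0,\quad\sum\gamma_i\le1,\quad|\beta_i|\le t\gamma_i ,
$$
whose volume is $\frac{D^q}{q!}\cdot\frac{(2t)^l}{(2l)!}$. Therefore the number of regions is at most
$$
\sum_{l=1}^q\binom{q+2l}{q}D^q\frac{(2t)^l}{l!}\le(8D)^q\Bigl(\frac{2t}q\Bigr)^q\sum_{l\ge0}\frac{q^l}{l!}\le\Bigl(\frac{32e\,td}m\Bigr)^{2m}.
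$$
It remains to note that $32e<87$.
\end{proof}

For one parameter we can also find the leading constant. The lower bound uses pencils of circles, as Orevkov and Pakovich \cite{OP} do to make two lemniscates meet in the maximal number of points.

\begin{theorem}\label{th:one}
For all $t,d\ge1$,
$$(t-1)^2d^2+2\le N(t,d,1)\le t^2d^2-td+2 .$$
\end{theorem}
\begin{proof}
\emph{Upper bound.} A factor of $P$ that depends only on $s$ either makes $\Omega$ empty or can be cancelled without changing $\Omega$. So assume there is no such factor. Then $P(j\omega,k)\in\CN[\omega,k]$ and its conjugate in $\CN[\omega,\bar k]$ are coprime. Their resultant $R(k,\bar k)$ in $\omega$ is nonzero and vanishes outside $\Omega$. It has degree at most $q=td$ in each of $k,\bar k$, and it is real after multiplication by a constant.

Under stereographic projection, the quotients of $1,k,\bar k,k\bar k$ by $1+|k|^2$ become affine functions on the unit sphere. Hence $R/(1+|k|^2)^q$ becomes a real polynomial $G$ of degree at most $q$. There are no more regions than components of $\{G\ne0\}$ on the sphere. Each of these components contains a local extremum of any polynomial close to $G$.

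A generic polynomial of degree $q$ is a Morse function on the sphere with at most $2(q^2-q+1)$ critical points \cite{NR}. Its extrema outnumber its saddles by $2$, so there are at most $q^2-q+2$ extrema.

\emph{Lower bound.} For $0\le l\le t$ put
$$c_l=(-1)^le^{j\pi l/(t+1)},\qquad b_l(k)=e^{j\phi_l}(k-c_l)^d,$$
with generic real $\phi_l$. The equation $\Re(b_{l-1}/b_l)=0$ defines a group of $d$ circles through $c_{l-1}$ and $c_l$.

Circles from adjacent groups share one of the points $c_l$ and meet once more. For nonadjacent groups the two pairs of base points interlace on the unit circle, so the circles meet twice. By genericity, all these intersections are distinct, transversal and different from the $c_l$. Their number is
$$\bigl((t-1)+(t-1)(t-2)\bigr)d^2=(t-1)^2d^2 .$$

Let $P=\sum_l\rho^{-l^2}b_l(k)s^l$ with $\rho\to+\infty$. Away from the $c_l$, its roots $s_1,\dots,s_t$ satisfy $\rho^{1-2l}s_l\to-b_{l-1}/b_l$ locally uniformly. So for large $\rho$ the complement of $\Omega$ contains two transversal arcs near each of our intersection points.

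This property survives a small generic perturbation of $P$. After it, the curve $P=0$ in $\mathbb P^1\times\mathbb P^1$ is smooth, and neither projection has a critical point with $s\in j\R\cup\{\infty\}$. The border of $D$-decomposition on the Riemann sphere is then a union of immersed closed curves. It is a finite graph with all vertices of degree at least $2$, and at least $(t-1)^2d^2$ of them have degree at least $4$. By Euler's formula it has at least $(t-1)^2d^2+2$ faces.
\end{proof}

Thus for one complex parameter and $t\to\infty$, the planar estimate of \cite{Vas} can be improved by the factor $2$ and by no more.

\section{$D$-decompositions with many regions: constructions}
All our examples follow one scheme. We write a system of inequalities, represent each inequality by a monic factor, and merge the factors without raising the degree in $k$. We need a way of counting regions that is robust under these steps.

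\begin{definition}
For a monic family, let $\sigma_1(k)\ge\dots\ge\sigma_t(k)$ be the real parts of the roots, and put $\sigma_0=+\infty$. A compact set $K\subset\CN^n$ is a \emph{trap} of index $\nu$, $0\le\nu<t$, if
$$\sigma_\nu>0\ \text{on }K,\qquad\sigma_{\nu+1}>0\ \text{on }\partial K,\qquad\sigma_{\nu+1}(p)<0\ \text{for some }p\in K .$$
A trap of index $0$ is called \emph{stable}.
\end{definition}

The point $p$ belongs to $\Omega$. Its region misses $\partial K$ and hence lies in $K$. Let $N^*(t,d,n)$ and $S^*(t,d,n)$ be the maximal numbers of pairwise disjoint traps and stable traps of a monic family. Then $N\ge N^*$ and $S\ge S^*$. Multiplication by $s+1$ shows that $N^*$ and $S^*$ are nondecreasing in $t$. Traps survive small perturbations of a monic family, so our polynomial examples may be assumed to satisfy the coprimality condition of \cite{Vas}.

The factors are merged by separating their frequencies. A similar device appears in L\"ofberg's hardness proof for output feedback \cite{Lof}.

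\begin{lemma}\label{lem:glue}
Let $P_1,\dots,P_h$ be monic families of types $(t_i,d,n)$. Any finite collection of traps of $P_1\cdots P_h$ is a collection of traps, with the same indices, of a monic family of type $(t_1+\dots+t_h,d,n)$. Consequently,
\begin{equation}\label{mult}
N^*(t+t',d,n+n')\ge N^*(t,d,n)\,N^*(t',d,n'),
\end{equation}
and the same holds for $S^*$.
\end{lemma}
\begin{proof}
Choose distinct real $\omega_i$, put $u_i=(s-j\omega_i)/\varepsilon$ with $\varepsilon>0$, and let
$$
P_\varepsilon(s,k)=\prod_i(s-j\omega_i)^{t_i}\cdot\Bigl(1+\sum_i\bigl(u_i^{-t_i}P_i(u_i,k)-1\bigr)\Bigr).
$$
This is a monic family of the required type. As $\varepsilon\to0$, the function $\varepsilon^{-t_i}P_\varepsilon(j\omega_i+\varepsilon u,k)$ tends locally uniformly to a nonzero constant multiple of $P_i(u,k)$.

By Rouch\'e's theorem, the roots of $P_\varepsilon$ are $j\omega_i+\varepsilon(u+o(1))$, where $u$ runs over the roots of $P_i$, uniformly for $k$ in a compact set. So the functions $\sigma_\nu/\varepsilon$ of $P_\varepsilon$ tend to the functions $\sigma_\nu$ of the product. Hence the traps persist for small $\varepsilon$.

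For \eqref{mult}, let $K$ and $K'$ be traps of $P(s,k)$ and $P'(s,k')$ of indices $\nu$ and $\nu'$. Then $K\times K'$ is a trap of $PP'$ of index $\nu+\nu'$.
\end{proof}

\begin{example}\label{ex:grid}
We show that $N^*(4h,d,1)\ge h^2d^2$ for $h\ge1$.

Let $f_1=e^{j\phi_1}k^d$ and $f_2=e^{j\phi_2}(k-1)^d$ with generic real $\phi_i$. Each set $\Re f_i=0$ consists of $d$ lines, so the map $(\Re f_1,\Re f_2)$ has $d^2$ regular zeros. They have disjoint neighborhoods that are mapped diffeomorphically onto the same square $(-\eta,\eta)^2$.

Choose disjoint segments $[c_l,c_l']\subset(-\eta,\eta)$, $1\le l\le h$, and take the $4h$ factors $s+f_i-c_l$ and $s-f_i+c_l'$. For each $i$, the number of their roots with positive real part is $h-1$ if $\Re f_i$ lies in one of the segments, and $h$ otherwise. Slightly enlarged products of two segments therefore give $h^2$ disjoint traps near each zero. Now apply Lemma \ref{lem:glue}.
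\end{example}

\begin{example}\label{ex:small}
We show that $S^*(n+1,d,n)\ge d^n$. Take
$$P=(s+1)^{n+1}+L(s-1)\sum_{i=1}^n(k_i^d-1)s^{i-1}.$$
Suppose that no root has positive real part. Then the distances from the roots to $1$ are at least $1$, and their product is $P(1,k)=2^{n+1}$. So the roots, and with them the numbers $L(k_i^d-1)$, are bounded in terms of $n$. For large $L$, small polydiscs around the $d^n$ solutions of $k_1^d=\dots=k_n^d=1$ are stable traps.
\end{example}

To double the exponent of $d$, we confine the stable parameters to a thin neighborhood of
$$\Sigma=\{k\in\CN^n: k_i^d\in(0,\infty)\text{ for all }i\}.$$
This set is a disjoint union of $d^n$ real orthants, and each of them can carry many regions.

\begin{lemma}\label{lem:ray}
Let $g_1,\dots,g_h\in\CN[k_1,\dots,k_n]$ have degree at most $d$, and put $\varphi=\min_l\Re g_l$. Suppose that $\Sigma$ contains $M$ disjoint closed boxes such that $\varphi<0$ on the boundary of each box and $\varphi>0$ at some point of it. Then $S^*(n+h,d,n)\ge M$.
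\end{lemma}
\begin{proof}
Near an orthant use the coordinates $x_i+jy_i=k_i^d$. Choose $\eta>0$ so small that the sets $K=B\times[-\eta,\eta]^n$, where $B$ runs over the boxes, are disjoint, and that $\varphi<0$ on $\partial B\times[-\eta,\eta]^n$. Choose $\delta>0$ with $\delta\varphi<\eta$ on all $K$. Take the factors
$$s-jk_i^d\quad(1\le i\le n),\qquad s+j\sum_ik_i^d+\delta g_l\quad(1\le l\le h).$$
If their product has no root with positive real part at a point of $K$, then
$$y_i\ge0\ \text{ for all }i,\qquad\sum y_i\le\delta\varphi .$$
This forces $\varphi\ge0$ and $0\le y_i<\eta$, so the point is not on $\partial K$. If $\varphi(x,0)>0$, then the product is stable at $(x,y)$ for small positive $y_i$. Thus each $K$ is a stable trap, and Lemma \ref{lem:glue} applies.
\end{proof}

\begin{example}\label{ex:rays}
We show that $S^*(h+1,d,1)\ge hd^2/32$ for $d\ge2$ and $h\ge1$.

Let $d\ge5$. Along the ray $\arg k=2\pi\nu/d$, $1\le|\nu|<d/2$, the argument of $(1+k)^d$ moves monotonically from $0$ to $2\pi\nu$. So this ray contains $|\nu|-1$ disjoint segments on which $\Re(1+k)^d$ is negative at the ends and positive somewhere inside. With $a=\lceil d/2\rceil-1$, there are $a(a-1)\ge d^2/18$ segments in total.

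On $\Sigma$ we have $\Re(1+k)^d>0$ when $|k|$ is small or large. Put $g_l=(1+k/\rho^l)^d$ with $\rho$ large. Then the scaled segments for different $l$ are disjoint, and on the segments of $g_l$ all other $\Re g_{l'}$ are positive. Lemma \ref{lem:ray} gives at least $hd^2/18$ stable traps.

For $2\le d\le4$ it suffices to find $h/2$ stable traps. If $h\ge2$, use $g_l=(k-l)^2-\frac19$ and the $h-1$ segments $[l+\frac14,l+\frac34]$. If $h=1$, use Example \ref{ex:small}.
\end{example}

\begin{example}\label{ex:patch}
We show that $S^*(n+1,d,n)\ge\bigl(d^2/(192n)\bigr)^n$.

For $d<3n$ this follows from Example \ref{ex:small}, so let $d\ge3n$. We use dominating monomials as in Viro's patchworking \cite{Vir}, on many orthants of $\Sigma$ at once.

Let $b=\lfloor d/(3n)\rfloor\ge d/(6n)$ and $\mathcal A=\{1,4,\dots,3b-2\}^n$. The \emph{cluster} of $\alpha\in\mathcal A$ consists of $\alpha$ and the points $\alpha\pm e_i$. Put $F_\beta=\rho^{-|\beta|^2}k^\beta$, where $|\cdot|$ is the Euclidean norm, and
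$$
g=c\sum_{\alpha\in\mathcal A}\Bigl(F_\alpha-\sum_{i=1}^n(F_{\alpha+e_i}+F_{\alpha-e_i})\Bigr),\qquad c\in\{\pm1,\pm j\}.
$$
This is a polynomial of degree at most $d$. An orthant of $\Sigma$ is parametrized by $k_i=\zeta_i\rho^{2\xi_i}$, where $\zeta_i^d=1$ and $\xi\in\R^n$. On it,
$$F_\beta=\zeta^\beta\rho^{|\xi|^2-|\xi-\beta|^2},$$
so the exponents nearest to $\xi$ dominate as $\rho\to\infty$.

Consider the box $\max_i|\xi_i-\alpha_i|\le1$. Let $\beta'=\alpha'+\theta'e_i$, with $\theta'\in\{0,\pm1\}$, belong to another cluster. Choose $\beta=\alpha+\theta e_i$, with $\theta\in\{0,\pm1\}$, so that $\beta_i$ is an integer nearest to $\xi_i$. In no coordinate is $\beta'$ closer to $\xi$ than $\beta$. In a coordinate where $\alpha'$ differs from $\alpha$, the squared distance is larger by at least $3/4$. So the other clusters are uniformly negligible on the box.

At the centre of the box $F_\alpha$ dominates. At a boundary point, $|F_\alpha|$ is $\rho$ times smaller than one of the $|F_{\alpha\pm e_i}|$. Therefore, for large $\rho$, the box satisfies the conditions of Lemma \ref{lem:ray} with $h=1$ whenever
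\begin{equation}\label{phase}
\Re(c\zeta^\beta)>0\quad\text{for all $\beta$ in the cluster of }\alpha .
\end{equation}

At least $(d/8)^n$ vectors $\zeta$ have $|\arg\zeta_i|<\pi/4$ for all $i$. For each such $\zeta$ and each $\alpha$, one of the four values of $c$ gives $|\arg(c\zeta^\alpha)|\le\pi/4$, which implies \eqref{phase}. So a single value of $c$ serves a quarter of the pairs $(\zeta,\alpha)$. The number of disjoint boxes obtained is at least
$$\frac14\Bigl(\frac{bd}8\Bigr)^n\ge\Bigl(\frac{d^2}{192n}\Bigr)^n .$$
\end{example}

\begin{theorem}\label{th:low}
Let $t\ge2$ and $m=\min(n,t-1)$. Then
$$
N(t,d,n)\ge\Bigl(1-\frac mt\Bigr)^m\Bigl(\frac{td}{40m}\Bigr)^{2m}.
$$
If $d\ge2$, then also
$$
S(t,d,n)\ge\Bigl(\frac{(t-m)d^2}{384\,m}\Bigr)^m .
$$
Both bounds are realized by monic families.
\end{theorem}
\begin{proof}
We use only $m$ of the parameters and combine the examples by \eqref{mult}. We start with $S$. Put $\tau=t-m\geq1$.

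If $\tau\ge m$, take $m$ copies of Example \ref{ex:rays} with $h=\lfloor\tau/m\rfloor\ge\tau/(2m)$. If $\tau<m$, divide the parameters into $\tau$ nonempty groups of size at most $2m/\tau$, and apply Example \ref{ex:patch} to each group. In both cases the total degree in $s$ is at most $t$, and there are at least $(\tau d^2/(384m))^m$ stable traps.

Now consider $N$. If $t\ge4m$, then $m$ copies of Example \ref{ex:grid} with $h=\lfloor t/(4m)\rfloor$ give at least $(td/(8m))^{2m}$ traps. If $t<4m$ and $d\ge2$, the bound follows from the one for $S$, since $4\cdot384<40^2$. If $t<4m$ and $d=1$, the bound is less than $1$.
\end{proof}

Theorems \ref{th:up} and \ref{th:low} prove \eqref{main}. We turn to stability regions of affine families. These will lie in a thin neighborhood of $\R^n$.

\begin{lemma}\label{lem:aff}
Consider a finite system of inequalities in $(x,y)\in\R^n\times\R^n$, each of the form
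$$\ell_i(y)<b_i(\ell_i(x))\qquad\text{or}\qquad\ell_i(y)>b_i(\ell_i(x)).$$
Here $\ell_i$ is a real linear form, and $b_i$ is a real rational function, bounded on $\R$, with $2p_i$ poles counted with multiplicity. Suppose there are $M$ disjoint compact sets, each containing a solution of the system and having no solution of the non-strict system on its boundary. Then $S^*\bigl(\sum(p_i+1),1,n\bigr)\ge M$.
\end{lemma}
\begin{proof}
Replacing $\ell$ by $-\ell$ and $b(\omega)$ by $-b(-\omega)$ reverses an inequality. So it is enough to represent $\ell(y)<b(\ell(x))$, where $b$ has $2p$ poles.

Let $b_-$ be the sum of the principal parts of $b$ at its poles in the lower half-plane, and put $B(s)=b(\infty)+2b_-(js)$. Then $\Re B(-j\omega)=b(\omega)$ for real $\omega$, and the $p$ poles of $B$ have negative real part. Multiplying
$$s+j\ell(k)+\delta B(s)$$
by the monic denominator of $B$ gives a monic affine family of degree $p+1$.

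Put $k=x+j\delta y$ and let $\delta\to+0$, with $(x,y)$ in a compact set. Then $p$ roots tend to the poles of $B$. The remaining root is
$$s=-j\ell(x)+\delta\bigl(\ell(y)-B(-j\ell(x))\bigr)+O(\delta^2),$$
so $\Re s/\delta\to\ell(y)-b(\ell(x))$ uniformly. For small $\delta$, the given compact sets therefore become stable traps of the product of these families. Now apply Lemma \ref{lem:glue}.
\end{proof}

\begin{example}\label{ex:cubic}
We show that for $h\ge1$,
$$S^*(h+2,1,1)\ge h,\qquad S^*(11h+4,1,2)\ge h^3 .$$
Put $w(x)=\prod_{i=1}^{2h}(x-i)$. The first bound is Lemma \ref{lem:aff} for the system $0<y<-w(x)/(1+x^2)^h$.

For the second, we build a system with $h$ pieces and repeat it $h^2$ times, using the same convex polygon in the $y$-plane each time. Reusing a polygon in this way resembles the lower bounds for moving point sets in \cite{AGHV}.

Let $\alpha_l=l/(h+2)$ for $1\le l\le h+1$, and let $\kappa=\frac12(h+2)^{-2}$. Consider the following system in $(\xi,y)\in\R^2\times\R^2$:
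\begin{equation}\label{model}
\begin{gathered}
y_1<\xi_1^2,\qquad y_2<\xi_2^2,\qquad y_1+y_2>\frac6\kappa(\xi_1+\xi_2-1),\\
\frac{y_1}{\alpha_l}+\frac{y_2}{1-\alpha_l}>1+\kappa\qquad(1\le l\le h+1).
\end{gathered}
\end{equation}
For a given $\xi$ it is solvable exactly when the inequalities with the sign $>$ hold at $y=(\xi_1^2,\xi_2^2)$. The analogous statement holds for the non-strict system. By the first line, $y$ is bounded when $\xi$ is bounded.

Write $\xi=(\lambda a,\lambda(1-a))$. Then
\begin{equation}\label{ident}
\frac{\xi_1^2}{\alpha}+\frac{\xi_2^2}{1-\alpha}=\lambda^2\Bigl(1+\frac{(a-\alpha)^2}{\alpha(1-\alpha)}\Bigr).
\end{equation}
For $1\le l\le h$, let $T_l$ be the triangle $\alpha_l\le a\le\alpha_{l+1}$, $0\le\lambda\le1+\kappa/3$.

At the point $\lambda=1$, $a=(\alpha_l+\alpha_{l+1})/2$, the value \eqref{ident} is at least $1+2\kappa$ for each $\alpha\in\{\alpha_1,\dots,\alpha_{h+1}\}$. So \eqref{model} is solvable there. On the side $a=\alpha$, where $\alpha$ is $\alpha_l$ or $\alpha_{l+1}$, the value \eqref{ident} is $\lambda^2<1+\kappa$. On the side $\lambda=1+\kappa/3$ we have $\xi_1^2+\xi_2^2<2=\frac6\kappa(\lambda-1)$.

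Hence the non-strict system has no solution over $\partial T_l$. Shrink each $T_l$ slightly and multiply it by a large square in the $y$-plane. We obtain disjoint compact sets $K_1,\dots,K_h$, each containing a solution and having no non-strict solution on its boundary.

Now let
$$f=\frac{ww'}{w^2+(w')^2}.$$
This function is bounded on $\R$ and has $4h$ poles. It satisfies $f(i)=0$ and $f'(i)=1$ for $i=1,\dots,2h$. Replace the first line of \eqref{model} by
$$
y_1<\frac{f(x_1)^2}{\eta^2},\qquad y_2<\frac{f(x_2)^2}{\eta^2},\qquad y_1+y_2>\frac6\kappa\Bigl(\frac{f(x_1+x_2)}\eta-1\Bigr),
$$
and keep the second line. The new system has the form required by Lemma \ref{lem:aff}, with
$$\sum(p_i+1)=2(4h+1)+(2h+1)+(h+1)=11h+4 .$$
For $(i_1,i_2)\in\{1,\dots,h\}^2$ substitute $x=(i_1,i_2)+\eta\xi$. As $\eta\to+0$, the right-hand sides tend to those of \eqref{model}, uniformly on compact sets. So for small $\eta$ we get a copy of $K_1,\dots,K_h$ near each of the $h^2$ points. These $h^3$ sets satisfy the conditions of Lemma \ref{lem:aff}.
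\end{example}

\begin{theorem}\label{th:aff}
For all $t,n\ge1$ we have $S(t,1,n)\ge\lfloor t/(8n)\rfloor^{\lfloor3n/2\rfloor}$.
\end{theorem}
\begin{proof}
We may assume that $h=\lfloor t/(8n)\rfloor\ge1$. Use \eqref{mult} to combine $\lfloor n/2\rfloor$ two-parameter families from Example \ref{ex:cubic} and, if $n$ is odd, one one-parameter family. Their degrees are at most $15h$ and $3h$ respectively, so the total degree is at most $8hn\le t$.
\end{proof}

Finally, we pass to matrices.

\begin{corollary}
Let $t\ge2$ and $m=\min(n,t-1)$. Consider $t\times t$ matrices with entries in $\CN[k_1,\dots,k_n]$ of degree at most $d$. In continuous time, the maximal number of regions lies between $c_m(t^2d)^{2m}$ and $(87\,t^2d/m)^{2m}$, where $c_m>0$ depends only on $m$.
\end{corollary}
\begin{proof}
The characteristic polynomial has type $(t,td,n)$, so Theorem \ref{th:up} gives the upper bound. For $t<5m$ the lower bound follows from Theorem \ref{th:low} by taking companion matrices.

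Let $h=\lfloor t/(5m)\rfloor\ge1$. Example \ref{ex:grid} gives a monic family $P$ of type $(4h,hd,1)$ with $h^4d^2$ disjoint traps. Write its companion matrix as $J+\sum_{l=0}^hk^{ld}b_l(k)c^T$, where $J$ and $c$ are constant and the columns $b_l$ have degree less than $d$. The system
$$
\dot x=Jx+\sum_{l=0}^hb_l(k)v_l,\qquad v_0=c^Tx,\qquad\delta\dot v_l=-v_l+k^dv_{l-1}\quad(1\le l\le h)
$$
has a matrix $A_\delta(k)$ of size $5h$ with entries of degree at most $d$. Its characteristic polynomial is
$$
(s+\delta^{-1})^h\det\Bigl(sI-J-\sum_l\frac{k^{ld}}{(1+\delta s)^l}\,b_lc^T\Bigr).
$$
As $\delta\to+0$, $4h$ eigenvalues tend to the roots of $P$, uniformly for $k$ in a compact set. The matrix $\delta A_\delta$ tends to a triangular matrix in which $-1$ occurs $h$ times on the diagonal. So the real parts of the other $h$ eigenvalues tend to $-\infty$, and the traps persist.

Take the direct sum of $m$ such matrices in separate parameters, completed by a block $-I$ if necessary. It has at least $(h^2d)^{2m}\ge\bigl(t^2d/(100m^2)\bigr)^{2m}$ regions.
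\end{proof}

\section{Conclusions}
For holomorphic dependence on $n$ complex parameters and $t\ge2$, the exponent $2n$ in the estimates of \cite{Vas} can be replaced by $2\min(n,t-1)$ and by nothing smaller. This holds for polynomials and for continuous-time matrix families. As an exponent of $d$, it cannot be lowered even if only stability regions are counted.

The growth in $t$ of the number of stability regions remains open. For affine families and fixed $n$, it lies between the orders $t^{\lfloor3n/2\rfloor}$ and $t^{2n}$.

\end{document}
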